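# The k-Nearest Neighbour MOSS Algorithm: Minimax Regret up to Constants for Multi-Armed Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the $k$-Nearest Neighbour MOSS algorithm for bandits with $A$ arms, Lipschitz reward functions and covariates in a metric space. When the covariates have intrinsic dimension $d$ and the margin exponent is $\alpha\le d$, its expected regret after $n$ rounds is $O\big(n(A/n)^{(1+\alpha)/(d+2)}\big)$. We prove a lower bound which matches this in both $n$ and $A$. The algorithm is not told the horizon, the dimension, the margin exponent or the Lipschitz constant. The bound removes all logarithmic factors, and a power of $A$, from the guarantee of Reeve, Mellor and Brown, and it removes the $\log A$ from the guarantee of Perchet and Rigollet. We then drop the dimension assumption. For an arbitrary covariate distribution on a doubling space and any $\alpha<1$, the same algorithm attains the minimax regret of that particular distribution, up to a constant factor and an additive term of order at most $\sqrt{nA}$. The additive term is absent when $\alpha=0$.

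## 1 Introduction

In a stochastic multi-armed bandit, a learner chooses repeatedly among $A$ arms and sees only the reward of the chosen arm. The UCB algorithm (Auer et al., 2002a) has worst-case regret of order $\sqrt{nA\log n}$ over $n$ rounds. Audibert and Bubeck (2009) showed that the logarithm is unnecessary: their MOSS algorithm uses less conservative confidence levels and attains the minimax order $\sqrt{nA}$. Degenne and Perchet (2016) gave an anytime version.

In a bandit with covariates, the mean rewards depend on side information revealed before each choice. We consider Lipschitz dependence on $d$-dimensional covariates, under a margin condition with exponent $\alpha\le d$. Write $\nu=(1+\alpha)/(d+2)$. Rigollet and Zeevi (2010) proved a lower bound of order $n^{1-\nu}$ for two arms. Perchet and Rigollet (2013) obtained the upper bound $n(A\log A/n)^\nu$ on the unit cube with Adaptively Binned Successive Elimination (ABSE). Reeve, Mellor and Brown (2018) moved to general metric spaces with the $k$-NN UCB algorithm, which needs neither $n$, nor $d$, nor the Lipschitz constant $\lambda$. The leading term of their bound is
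$$A\cdot n\cdot\big(\varphi(n)^d\log n/n\big)^{\nu},\tag{1}$$
where the function $\varphi$ must be unbounded if $\lambda$ is unknown. Later, Suk and Kpotufe (2021) obtained $n(A\log(An)/n)^\nu$ with $d$ unknown and $\lambda$ known. Cai, Cai and Li (2024) treated transfer learning with a fixed number of arms, and Zhao et al. (2025) treated heavy-tailed covariates up to logarithmic factors.

Three gaps remain. Firstly, the dependence on $A$ has not, to our knowledge, been determined: the best upper bound is still that of ABSE. For $\alpha<1$, with $n$ and $d$ known, one could run MOSS in each cell of a fixed grid. Larger margin exponents call for several spatial scales at once.

Secondly, adaptivity has come at a cost which grows with $n$. ABSE is tuned using $n$, $d$ and $\lambda$. The methods which do without $d$ lose a power of $\log n$, and (1) loses a further unbounded factor for not knowing $\lambda$.

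Thirdly, these results are optimal only for the worst covariate distribution in a class. They do not say how much regret is unavoidable for a given distribution.

We address all three with the $k$-Nearest Neighbour MOSS algorithm ($k$-NN MOSS). Under the assumptions of Reeve et al., Theorem 1 replaces (1) by $n(A/n)^\nu$, with no tuning. Theorem 4 shows that this order is optimal. Theorem 2 characterises the minimax regret for each covariate distribution on a doubling space, when $\alpha<1$, and shows that the same algorithm attains it.

Several ingredients come from earlier work. Tying the confidence level to the number of rounds per arm is the idea behind MOSS. Data-driven neighbourhood sizes were used by Kpotufe (2011), Reeve et al. (2018) and Suk and Kpotufe (2021). The growing surrogate $\varphi$ for $\lambda$ is taken from Reeve et al. Nets built online appear in Hazan and Megiddo (2007) and Slivkins (2014). Our new step is to let one nearest neighbour statistic set both the confidence level and the surrogate for $\lambda$, separately at each accuracy. Both then grow only where data are plentiful, and the cost of their growth is summable.

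## 2 Bandits with covariates on a metric space

### 2.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space and let $B(x,r)$ denote a closed ball. A set is *$r$-separated* if distinct points in it are more than $r$ apart. Let $A\ge2$ and $[A]=\{1,\dots,A\}$.

The pairs $(X_t,Y_t)\in\mathcal X\times\mathbb R^A$ are i.i.d., and $\mu$ is the law of $X_t$. We replace $\mathcal X$ by the support of $\mu$. The reward functions $f^a(x)=\mathbb E[Y_t^a\mid X_t=x]$ take values in $[0,1]$. In round $t$ a policy $\pi$ sees $X_t$, selects an arm $\pi_t=\pi_t(X_t)$ using its past observations, and sees $Y_t^{\pi_t}$.

Put $f^*=\max_af^a$ and $\Delta^a=f^*-f^a$. Let $\Delta(x)$ be the smallest positive value among the $\Delta^a(x)$, or $0$ if there is none. The expected regret is
$$\mathbb E[R_n(\pi)]=\mathbb E\sum_{t\le n}\Delta^{\pi_t}(X_t).$$

We use the dyadic sets $\mathcal E=\{1,\frac12,\frac14,\dots\}$ and $\mathcal L=\{1,2,4,\dots\}$. In proofs, $c$ and $C$ denote positive constants which may change from line to line. They depend only on the quantities allowed in the result being proved.

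### 2.2 Assumptions

**Assumption 1 (Dimension).** There are $C_d,d>0$ such that $\mu(B(x,r))\ge C_dr^d$ for all $x\in\mathcal X$ and $r\in(0,1]$.

**Assumption 2 (Lipschitz).** There is $\lambda\ge1$ such that every $f^a$ is $\lambda$-Lipschitz.

**Assumption 3 (Margin).** There are $\alpha\ge0$ and $C_\alpha\ge1$ such that $\mu(0<\Delta<\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$.

**Assumption 4 (Subgaussian noise).** For all $a$, $x$ and $z\in\mathbb R$, we have $\mathbb E[e^{z(Y_t^a-f^a(x))}\mid X_t=x]\le e^{z^2/2}$.

These are the hypotheses of Theorem 1 of Reeve et al. They require Assumptions 1 and 3 only for small $r$ and $\delta$, which is equivalent after changing $C_d$ and $C_\alpha$. Assumption 3 is vacuous for $\alpha=0$, and Assumption 4 holds for rewards in $[0,1]$.

In Theorem 2 we exchange Assumption 1 for a condition on the space alone.

**Assumption 5 (Doubling space).** There are $C_D,D>0$ such that, for all $0<r\le R$, an $r$-separated subset of a ball of radius $R$ has at most $C_D(R/r)^D$ points.

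Every subset of $\mathbb R^D$ satisfies Assumption 5, whatever measure it carries.

Given $\lambda$, $\alpha$ and $C_\alpha$, let $\mathcal P(\mu)$ be the class of problems with marginal $\mu$ which satisfy Assumptions 2–4. Its minimax regret is
$$\mathcal R_n^*(\mu)=\inf_\pi\sup_{\mathcal P(\mu)}\mathbb E[R_n(\pi)].$$
The policies in this infimum may be randomised, and may depend on $\mu$, $n$ and all the constants.

## 3 A nearest neighbour algorithm

### 3.1 The k-NN MOSS index strategy

Fix a non-decreasing function $\varphi:[1,\infty)\to[1,\infty)$. We call it *admissible* if $\log\varphi(\ell)=o(\ell)$ and $\varphi(\ell)\ge\lambda$ for some $\ell$. The default choice $\varphi(\ell)=\ell$ is admissible for every $\lambda$. If $\lambda$ is known, one may take $\varphi\equiv\lambda$.

Let $r_{t,k}$ be the distance from $X_t$ to its $k$-th nearest neighbour among $X_1,\dots,X_{t-1}$, with $r_{t,k}=\infty$ for $k\ge t$. For an *accuracy* $\epsilon\in\mathcal E$ and a *level* $\ell\in\mathcal L$, define
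$$k(\epsilon,\ell)=2^\ell A\epsilon^{-2},\qquad b(\epsilon,\ell)=\epsilon/\varphi(\ell).$$
Round $t$ *passes the test* $(\epsilon,\ell)$ if $r_{t,k(\epsilon,\ell)}\le b(\epsilon,\ell)$.

At each accuracy the algorithm divides the rounds into *groups*. Every group has a level, and its first round is its *leader*. The distance between two rounds means the distance between their covariates.

> **Algorithm 1: $k$-NN MOSS.** For $t=1,2,\dots$:
>
> 1. Observe $X_t$.
> 2. For each $\epsilon\in\mathcal E$:
>    - (a) Let $\ell=\ell_t(\epsilon)$ be the largest level for which $t$ passes the test $(\epsilon,\ell)$, or $1$ if there is none.
>    - (b) Find the nearest leader of accuracy $\epsilon$ and level $\ell$. If it exists and is within $2b(\epsilon,\ell)$ of $X_t$, add $t$ to its group. Otherwise start a new group of level $\ell$ led by $t$.
>    - (c) For each arm $a$, let $N_t^a(\epsilon)$ be the number of earlier rounds of this group in which $a$ was pulled, and let $\hat f_t^a(\epsilon)$ be their average reward. Set
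>    $$\mathcal I_t^a(\epsilon)=\begin{cases}\hat f_t^a(\epsilon)+5\epsilon&\text{if }N_t^a(\epsilon)\ge5\ell\epsilon^{-2},\\ \infty&\text{otherwise.}\end{cases}$$
> 3. Pull an arm maximising $\mathcal I_t^a=\min_{\epsilon\in\mathcal E}\mathcal I_t^a(\epsilon)$.

Ties go to the smallest index. Only accuracies $\epsilon\ge t^{-1/2}$ can give a finite index in round $t$. The groups depend on the covariates alone, so those of finer accuracies can be built when first needed.

### 3.2 Regret under the dimension assumption

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $\pi$ be $k$-NN MOSS with an admissible $\varphi$. There is a constant $C$, depending only on $d,C_d,\alpha,C_\alpha,\lambda$ and $\varphi$, such that the following hold for all $n\ge1$ and $A\ge2$.*

*(i) If $\alpha\le d$, then*
$$\mathbb E[R_n(\pi)]\le C\,n\left(\frac{\lambda^dA}{n}\right)^{\frac{1+\alpha}{d+2}}.$$
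*For $\varphi\equiv\lambda$, the constant in this bound does not depend on $\lambda$.*

*(ii) If $\alpha>d$, then $\mathbb E[R_n(\pi)]\le C\,A\,L\,\varphi(L)^d$, where $L=\log_2(2+n/A)$.*

The proof is in Appendix A. By Theorem 4 in Appendix D, part (i) is optimal in $n$ and $A$, and also in $\lambda$ when $\varphi\equiv\lambda$. Part (ii) is optimal in $n$ and $A$ when $\varphi\equiv\lambda$. When $\lambda$ is unknown, the factor $\varphi(L)^d$ can grow arbitrarily slowly, but no policy can replace it by a constant.

Theorem 1 also covers $\beta$-Hölder rewards on $[0,1]^m$, for known $\beta\le1$ and a density bounded below: take $\rho=\|\cdot\|_\infty^\beta$ and $d=m/\beta$. For $\alpha\beta\le m$ this gives $n(A/n)^{\beta(1+\alpha)/(2\beta+m)}$, which is the bound of Perchet and Rigollet with $A$ in place of $A\log A$.

### 3.3 Regret for an arbitrary marginal

For $n\ge A$, define the local resolution
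$$h(x)=\min\Big\{1,\ \inf\{r>0:\ nr^2\mu(B(x,r))\ge A\}\Big\}.$$
This is a bandit counterpart of the spread function used in regression by Schmidt-Hieber and Zamolodtchikov (2022). For $g\ge0$, put
$$K_\alpha(g)=\max\Big\{1,\ \sup_{\delta>0}\delta^{-\alpha}\mu(0<g<\delta)\Big\},$$
and define
$$\Phi_\alpha=\sup\left\{\frac{\int g\,d\mu}{K_\alpha(g)}:\ g\text{ is 1-Lipschitz and }0\le g\le h\right\}.$$
In particular, $\Phi_0=\int h\,d\mu$.

**Theorem 2.** *Suppose that Assumption 5 holds and $0\le\alpha<1$. Let $\pi$ be $k$-NN MOSS with an admissible $\varphi$. There are $c,C>0$, depending only on $D,C_D,\alpha,C_\alpha,\lambda$ and $\varphi$, such that for every $\mu$ and all $n\ge A\ge2$,*
$$c\,n\,\Phi_\alpha-C\,n\Big(\frac An\Big)^{\frac{1+\alpha}{2+\alpha}}\ \le\ \mathcal R_n^*(\mu)\ \le\ \sup_{\mathcal P(\mu)}\mathbb E[R_n(\pi)]\ \le\ C\,n\,\Phi_\alpha .$$
*For $\alpha=0$ the subtracted term can be omitted, so that $\mathcal R_n^*(\mu)\asymp n\int h\,d\mu$.*

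The upper bound is proved in Appendix B and the lower bound in Appendix D.3.

The subtracted term is at most $C\sqrt{nA}$. It is of lower order as $n/A\to\infty$ whenever $\sup_x\mu(B(x,r))=O(r^{s})$ for some $s>\alpha$. Indeed, a constant $g$ then gives $\Phi_\alpha\gtrsim(A/n)^{(1+\alpha)/(2+s)}$. This applies to every bounded density on $\mathbb R^D$.

**Example.** Let $\alpha=0$, and let $\mu$ have density proportional to $(1+\|x\|)^{-D-\tau}$ on $\mathbb R^D$, where $\tau>0$. Then $h(x)^{D+2}\asymp\min\{1,(A/n)(1+\|x\|)^{D+\tau}\}$, and integration gives
$$\mathcal R_n^*(\mu)\asymp\begin{cases}n(A/n)^{1/(D+2)}&\text{if }\tau>D/(D+1),\\ n(A/n)^{1/(D+2)}\log(2+n/A)&\text{if }\tau=D/(D+1),\\ n(A/n)^{\tau/(D+\tau)}&\text{if }\tau<D/(D+1).\end{cases}$$
At the critical tail, the upper and lower bounds of Zhao et al. (2025) differ by $\log^2n$ for fixed $A$. For this marginal, exactly one logarithm is needed.

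## 4 Regret analysis

Both upper bounds follow from Theorem 3 below, which counts the mistakes of each size. For $\delta\in\mathcal E$, let $T_\delta$ be the number of rounds $t\le n$ with $\delta/2<\Delta^{\pi_t}(X_t)\le\delta$. Then
$$\mathbb E[R_n(\pi)]\le\sum_{\delta\in\mathcal E}\delta\,\mathbb E[T_\delta].\tag{2}$$

For $j\ge1$, let
$$S_\delta^j=\{x:\ 2^{-j}\delta<\Delta^a(x)<2^j\delta\text{ for some }a\in[A]\}.$$
The rounds counted by $T_\delta$ have $X_t\in S^1_\delta$. Each $\Delta^a$ is $2\lambda$-Lipschitz, so
$$x\in S_\delta^j\ \text{ and }\ \rho(x,x')\le2^{-j-2}\delta/\lambda\quad\Longrightarrow\quad x'\in S_\delta^{j+1}.\tag{3}$$
Since $0<\Delta<2^j\delta$ on $S^j_\delta$, Assumption 3 gives
$$\mu(S_\delta^j)\le C_\alpha(2^j\delta)^\alpha.\tag{4}$$

For $Q\subseteq\mathcal X$, let $P(Q,r)$ be the supremum of the cardinalities of $r$-separated subsets of $\{x:\rho(x,Q)\le r\}$.

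**Theorem 3.** *Suppose that Assumptions 2 and 4 hold, and let $\pi$ be $k$-NN MOSS with an admissible $\varphi$. Fix $\delta\in\mathcal E$ and $d>0$. Let $\mathcal Q$ be a countable Borel cover of $S_\delta^2$, and let $p_Q\in[0,\infty]$, for $Q\in\mathcal Q$, satisfy*
$$P(Q,r)\le p_Q\Big(\frac{\delta}{\lambda r}\Big)^d\qquad\text{for all }0<r\le\frac\delta{32\lambda}.\tag{5}$$
*Put $w_Q=Ap_Q\delta^{-2}$ and $\psi(\ell)=\max\{1,\varphi(\ell)/\lambda\}^d$. Then*
$$\mathbb E[T_\delta]\le C\sum_{Q\in\mathcal Q}\sum_{\ell\in\mathcal L}\ell\,\min\{2^{-\ell}n\mu(Q),\ \psi(\ell)w_Q\},\tag{6}$$
*and, for every $\gamma\in(0,1)$,*
$$\mathbb E[T_\delta]\le C_\gamma\sum_{Q\in\mathcal Q}(n\mu(Q))^\gamma\min\{n\mu(Q),w_Q\}^{1-\gamma}.\tag{7}$$
*The constants depend only on $d$, $\lambda$, $\varphi$ and, in (7), on $\gamma$. For $\varphi\equiv\lambda$ they do not depend on $\lambda$.*

The proof rests on two counts. Lemma 2 shows that few rounds have a low level, which limits the damage done by unreliable indices. Lemma 3 shows that every group of a high level can be charged to many rounds, which limits the cost of exploration.

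For the rest of the section we work in the setting of Theorem 3 and condition on $X_1,\dots,X_n$. The levels and groups of the first $n$ rounds are then deterministic. Let $n_Q$ be the number of these rounds with $X_t\in Q$, and let $\ell_0$ be the least level with $\varphi(\ell_0)\ge\lambda$.

When $N_t^a(\epsilon)\ge1$, let $\xi_t^a(\epsilon)$ be the average of $Y_s^a-f^a(X_s)$ over the rounds $s$ used in $\hat f_t^a(\epsilon)$. A group of accuracy $\epsilon$ and level $\ell$ has diameter at most $4b(\epsilon,\ell)$, so
$$\big|\hat f_t^a(\epsilon)-f^a(X_t)-\xi_t^a(\epsilon)\big|\le\frac{4\lambda\epsilon}{\varphi(\ell_t(\epsilon))}.\tag{8}$$

**Lemma 1.** *Fix a group $G$ of accuracy $\epsilon$, an arm $a$, $m\ge1$ and $z>0$. The probability that some $t\in G$ has $N_t^a(\epsilon)\ge m$ and $\xi_t^a(\epsilon)\ge z$ is at most $e^{-mz^2/2}$. The same holds with $-\xi_t^a(\epsilon)$ in place of $\xi_t^a(\epsilon)$.*

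*Proof.* See Appendix C. ∎

**Lemma 2.** *Let $Q\in\mathcal Q$, $\epsilon\in\mathcal E$, $\ell\in\mathcal L$ and $y=\delta/\epsilon$. The number of rounds with $X_t\in Q$ which fail the test $(\epsilon,\ell)$ is at most*
$$32^d\,2^\ell\psi(\ell)\,y^2(1+y)^d\,w_Q.$$

*Proof.* We may assume $p_Q<\infty$. Put $r=\min\{b(\epsilon,\ell)/2,\ \delta/(32\lambda)\}$. The balls of radius $r$ around a maximal $r$-separated subset of $Q$ cover $Q$. By (5), their number is at most
$$p_Q\max\{2y\varphi(\ell)/\lambda,\ 32\}^d\le32^d(1+y)^d\psi(\ell)\,p_Q.$$
Each ball has diameter at most $b(\epsilon,\ell)$. Once $k(\epsilon,\ell)=2^\ell Ay^2\delta^{-2}$ covariates have fallen in a ball, every later round in that ball passes the test. ∎

**Lemma 3.** *Let $\epsilon=\delta/64$ and let $\ell\ge\ell_0$ be a level. Let $\mathcal G_\ell$ be the set of groups of accuracy $\epsilon$ and level $\ell$ which contain a round with $X_t\in S^1_\delta$. Then*
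$$\sum_{G\in\mathcal G_\ell}\min\{|G|,\ 6\ell A\epsilon^{-2}\}\le C\,\ell\sum_{Q\in\mathcal Q}\min\{2^{-\ell}n_Q,\ \psi(\ell)w_Q\},$$
*where $C$ depends only on $d$.*

*Proof.* Write $k=k(\epsilon,\ell)$ and $b=b(\epsilon,\ell)$, so that $b\le\delta/(64\lambda)$. We assign to each $G\in\mathcal G_\ell$ a set of rounds $W(G)$.

- If $\ell\ge2$, the leader of $G$ passed the test $(\epsilon,\ell)$. Let $W(G)$ consist of $k$ earlier rounds within distance $b$ of it.
- If $\ell=1$, let $W(G)$ consist of the first $\min\{|G|,k\}$ rounds of $G$.

In both cases
$$\min\{|G|,6\ell A\epsilon^{-2}\}\le6\ell\,2^{-\ell}|W(G)|.\tag{9}$$

The leaders of the groups in $\mathcal G_\ell$ are $2b$-separated by construction. This makes the sets $W(G)$ disjoint when $\ell\ge2$. For $\ell=1$ they are disjoint because the groups are.

A round in $W(G)$ is within $2b$ of the leader of $G$, and so within $4b$ of a point of $S_\delta^1$. By (3), its covariate lies in $S^2_\delta$, and hence in some $Q\in\mathcal Q$.

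If $W(G)$ contains a round with covariate in $Q$, then the leader of $G$ is within $2b$ of $Q$. By (5), at most $P(Q,2b)\le32^d\psi(\ell)p_Q$ groups have this property. Therefore
$$\sum_{G\in\mathcal G_\ell}|W(G)|\le\sum_{Q\in\mathcal Q}\min\{n_Q,\ 32^d\psi(\ell)p_Qk\}.$$
Since $p_Qk=64^2\,2^\ell w_Q$, the lemma follows from (9). ∎

*Proof of Theorem 3.* Let $a_t^*$ be the first optimal arm at $X_t$. Each round counted by $T_\delta$ has its covariate in some $Q\in\mathcal Q$. We divide these rounds into three types.

**Type 1: $\ell_t(\epsilon)<\ell_0$ for some accuracy $\epsilon\ge\delta/(64\lambda)$.** Such a round fails the test $(\epsilon,\ell_0)$. Summing Lemma 2 over the dyadic values $y\le64\lambda$ shows that at most $\min\{n_Q,Cw_Q\}$ of these rounds have $X_t\in Q$. If $\varphi\equiv\lambda$, then $\ell_0=1$ and this type does not occur.

**Type 2: not of type 1, and $\mathcal I_t^{a_t^*}\le f^*(X_t)-\delta/4$.** For some $\epsilon$, with $\ell=\ell_t(\epsilon)$, we have
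$$N_t^{a_t^*}(\epsilon)\ge5\ell\epsilon^{-2}\qquad\text{and}\qquad\hat f_t^{a_t^*}(\epsilon)+5\epsilon\le f^*(X_t)-\delta/4.$$
If $\epsilon\ge\delta/(64\lambda)$, then $\ell\ge\ell_0$ and the right side of (8) is at most $4\epsilon$. Otherwise it is at most $4\lambda\epsilon<\delta/16$. In either case $\xi_t^{a_t^*}(\epsilon)\le-\epsilon-\delta/8$.

Fix $t$ and $\epsilon$, and put $y=\delta/\epsilon$. By Lemma 1, such a deviation with at least $5\ell\epsilon^{-2}$ observations has probability at most
$$\exp\big(-\tfrac52\ell(1+y/8)^2\big)\le8^{-\ell}e^{-y/2}.$$
A round with $\ell_t(\epsilon)=\ell$ fails the test $(\epsilon,2\ell)$. By Lemma 2, the expected number of rounds of type 2 with $X_t\in Q$ is therefore at most
$$32^d\,w_Q\sum_{\ell\in\mathcal L}2^{-\ell}\psi(2\ell)\sum_{y\in2^{\mathbb Z}}y^2(1+y)^de^{-y/2}\le Cw_Q.$$
The first series converges because $\varphi$ is admissible. This expected number is also at most $n_Q$.

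**Type 3: all remaining rounds.** Let $a=\pi_t$, $\epsilon=\delta/64$ and $\ell=\ell_t(\epsilon)$. Then $\ell\ge\ell_0$, and $t$ belongs to a group $G\in\mathcal G_\ell$. Moreover,
$$\mathcal I_t^a(\epsilon)\ge\mathcal I_t^a\ge\mathcal I_t^{a_t^*}>f^*(X_t)-\delta/4>f^a(X_t)+16\epsilon.$$
By (8), either $N_t^a(\epsilon)<5\ell\epsilon^{-2}$ or $\xi_t^a(\epsilon)>7\epsilon$.

Among the rounds of $G$ in which $a$ is pulled, $N_t^a(\epsilon)$ takes each value at most once. By Lemma 1, the expected number of them which are of type 3 is at most
$$5\ell\epsilon^{-2}+\sum_{m\ge1}e^{-49m\epsilon^2/2}\le6\ell\epsilon^{-2}.$$
Summing over the arms, $G$ contains at most $\min\{|G|,6\ell A\epsilon^{-2}\}$ rounds of type 3 in expectation. Lemma 3 bounds the sum over $G\in\mathcal G_\ell$.

Adding the three types gives (6) conditionally on the covariates, with $n_Q$ in place of $n\mu(Q)$. Types 1 and 2 are absorbed by the term $\ell=1$. Jensen's inequality removes the conditioning.

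Finally, for $v,w\ge0$,
$$\min\{2^{-\ell}v,\psi(\ell)w\}\le(2^{-\ell}v)^\gamma\big(\psi(\ell)\min\{v,w\}\big)^{1-\gamma}.$$
Since $\sum_\ell\ell\,2^{-\gamma\ell}\psi(\ell)<\infty$, this gives (7). When $\varphi\equiv\lambda$ we have $\psi\equiv1$, and no constant above involves $\lambda$. ∎

## 5 Discussion

Under Assumptions 1–4 with $\alpha\le d$, the minimax regret has order $n(A/n)^{(1+\alpha)/(d+2)}$. One anytime policy attains this order for all $d$, $\alpha$ and $\lambda$. On doubling spaces with $\alpha<1$, the same policy competes with the best policy designed for the given marginal. These guarantees are for Algorithm 1, and we make no claim that $k$-NN UCB itself satisfies them.

Two questions remain. The first is the best dependence on $\lambda$ when $\lambda$ is unknown. Our constant contains a factor $2^{\ell_0}$, which is exponential in $\lambda$ for $\varphi(\ell)=\ell$ and quasi-polynomial for $\varphi(\ell)=2^{\sqrt\ell}$. The second is whether Theorem 2 has an analogue for $\alpha\ge1$, where the cutting argument of Lemma 5 below no longer preserves the margin condition.

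## Appendix A. Proof of Theorem 1

We apply Theorem 3 with the single set $Q=S^2_\delta$. Let $r\le\delta/(32\lambda)$, and take an $r$-separated set of points within distance $r$ of $Q$. The balls of radius $r/2$ around these points are disjoint, and by (3) they lie in $S_\delta^3$. Assumption 1 and (4) give
$$P(Q,r)\le\frac{C_\alpha(8\delta)^\alpha}{C_d(r/2)^d}.$$
Thus (5) holds with $p_Q=C\lambda^d\delta^{\alpha-d}$, where $C$ does not depend on $\lambda$.

**Part (i).** Put $\eta=(\lambda^dA/n)^{1/(d+2)}$. Then $n\mu(Q)\le Cn\delta^\alpha$ and $w_Q=Cn\delta^\alpha(\eta/\delta)^{d+2}$. Taking $\gamma=1/(2d+4)$ in (7) gives
$$\mathbb E[T_\delta]\le Cn\delta^\alpha\min\{1,\eta/\delta\}^{d+3/2}.$$
By (2), and because $\alpha\le d$,
$$\mathbb E[R_n(\pi)]\le Cn\sum_{\delta\le\eta}\delta^{1+\alpha}+Cn\,\eta^{d+3/2}\sum_{\delta>\eta}\delta^{\alpha-d-1/2}\le Cn\,\eta^{1+\alpha}.$$

**Part (ii).** A large margin exponent rules out small gaps (compare Perchet and Rigollet, 2013, Proposition 3.1). Indeed, if $S^1_\delta$ is non-empty, then by (3) the set $S_\delta^2$ contains a ball of radius $\delta/(8\lambda)$. Hence
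$$C_d(\delta/(8\lambda))^d\le C_\alpha(4\delta)^\alpha.$$
As $\alpha>d$, this forces $\delta\ge c$. So $T_\delta=0$ except for a bounded number of values of $\delta$. For each of these, (6) gives
$$\mathbb E[T_\delta]\le C\sum_{\ell\in\mathcal L}\ell\min\{2^{-\ell}n,\ \varphi(\ell)^dA\}.$$
The terms with $\ell\le L$ sum to at most $2L\varphi(L)^dA$. Those with $\ell>L$ sum to at most $CL2^{-L}n\le CLA$. ∎

## Appendix B. Proof of the upper bound in Theorem 2

The function $h$ is 1-Lipschitz, since $B(x,r)\subseteq B(x',r+\rho(x,x'))$, and it satisfies $h\ge\sqrt{A/n}$. If $h(x)<1$, then right-continuity of $r\mapsto\mu(B(x,r))$ gives $nh(x)^2\mu(B(x,h(x)))\ge A$.

Fix $\sigma=(1+\alpha)/2\in(\alpha,1)$. For $\alpha>0$, summing two geometric series gives
$$\sum_{r\in\mathcal E}r^\alpha\min\{1,\delta/r\}^\sigma\le C\delta^\alpha\qquad\text{for all }\delta>0.\tag{10}$$

**Lemma 4.** *If $h(x)<1$, then $\int_{B(x,2h(x))}h^2\,d\mu\ge A/(4n)$.*

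*Proof.* Start from $x_0=x$. If $B(x_i,h(x_i))$ contains a point at which $h<h(x_i)/2$, call that point $x_{i+1}$ and continue. The process stops because $h\ge\sqrt{A/n}$. The last ball $B(x_i,h(x_i))$ lies in $B(x,2h(x))$ and has mass at least $A/(nh(x_i)^2)$. On this ball $h\ge h(x_i)/2$. ∎

The next lemma uses a random radius, a device familiar from metric decompositions (Calinescu et al., 2001).

**Lemma 5.** *Let $U\subseteq\mathcal X$ be non-empty, let $u>0$, and put $V=\{x:\rho(x,U)\le2u\}$. There is $\theta\in[u,2u]$ such that $g=(\theta-\rho(\cdot,U))_+$ satisfies*
$$\mu(0<g<\delta)\le C\min\{1,\delta/u\}^\sigma\mu(V)\qquad\text{for all }\delta>0,$$
*where $C$ depends only on $\sigma$.*

*Proof.* Let $\theta$ be uniform on $[u,2u]$. Since $\sigma<1$, we have $\mathbb E|\theta-v|^{-\sigma}\le Cu^{-\sigma}$ for every real $v$. By Fubini's theorem, some value of $\theta$ satisfies
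$$\int_V|\theta-\rho(x,U)|^{-\sigma}d\mu(x)\le Cu^{-\sigma}\mu(V).$$
The set $\{0<g<\delta\}$ lies in $V$, and on it the integrand exceeds $\delta^{-\sigma}$. ∎

Now fix a problem in $\mathcal P(\mu)$.

**Step 1: mistakes of one size.** We claim that
$$\mathbb E[T_\delta]\le CnJ_\delta,\qquad\text{where}\quad J_\delta=\int_{S^3_\delta}\min\{1,h/\delta\}^{1+\sigma}d\mu.\tag{11}$$
We apply (7) with $d=D$, $\gamma=(1-\sigma)/4$ and the sets
$$Q_\eta=S^2_\delta\cap\{\eta/2<h\le\eta\},\qquad\eta\in\mathcal E.$$

For $\eta>\delta/(32\lambda)$ take $p_{Q_\eta}=\infty$. These sets are disjoint and $h>\delta/(64\lambda)$ on them, so together they contribute at most $CnJ_\delta$.

Let $\eta\le\delta/(32\lambda)$, and let $m$ be the size of a maximal $4\eta$-separated subset of $Q_\eta$. The balls of radius $2\eta$ around its points are disjoint. They lie in $S_\delta^3$ by (3), and $h\le3\eta\le\delta$ on them. By Lemma 4,
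$$\frac{mA}{4n}\le\delta^2(3\eta/\delta)^{1-\sigma}J_\delta.$$
For $r\le\delta/(32\lambda)$, the $r$-neighbourhood of $Q_\eta$ is covered by $m$ balls of radius $\delta/\lambda$. By Assumption 5, condition (5) holds with $p_{Q_\eta}=C_Dm$. Using also $h>\eta/2$ on $Q_\eta$, we obtain
$$w_{Q_\eta}\le Cn(\eta/\delta)^{1-\sigma}J_\delta,\qquad n\mu(Q_\eta)\le Cn(\delta/\eta)^{1+\sigma}J_\delta.$$
The corresponding term of (7) is at most $CnJ_\delta(\eta/\delta)^{1-\sigma-2\gamma}$. The exponent is positive, so summing over $\eta$ proves (11).

**Step 2: summing over sizes.** We have
$$\min\{1,h/\delta\}^{1+\sigma}\le4\sum_{j\ge0}2^{-j(1+\sigma)}\mathbf 1\{h\ge2^{-j}\delta\}.$$
Substitute $r=2^{-j}\delta$ and put $U_{j,r}=S^3_{2^jr}\cap\{h\ge r\}$. Then (2) and (11) give
$$\mathbb E[R_n(\pi)]\le Cn\sum_{j\ge0}2^{-j\sigma}\sum_{r\in\mathcal E,\ r\le2^{-j}}r\,\mu(U_{j,r}).\tag{12}$$

Fix $j$. For each non-empty $U_{j,r}$, apply Lemma 5 with $u=r/(128\lambda)$ to obtain a function $g_r$. For empty $U_{j,r}$ put $g_r=0$. By (3), the set $V$ of the lemma lies in $S^4_{2^jr}$, so by (4) its mass is at most $C(2^jr)^\alpha$.

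Let $g=\sup_rg_r$. It has three properties.

- It is 1-Lipschitz and $0\le g\le h$, because $h(x)\ge r-\rho(x,U_{j,r})$.
- It satisfies $g\ge r/(128\lambda)$ on $U_{j,r}$. As $r$ is dyadic, $\sum_rr\mathbf 1_{U_{j,r}}\le256\lambda g$.
- It satisfies $K_\alpha(g)\le C2^{j\alpha}$. This is trivial for $\alpha=0$. For $\alpha>0$ it follows from Lemma 5 and (10), since $\{0<g<\delta\}\subseteq\bigcup_r\{0<g_r<\delta\}$.

Hence
$$\sum_rr\mu(U_{j,r})\le C\int g\,d\mu\le C2^{j\alpha}\Phi_\alpha.$$
Since $\sigma>\alpha$, substituting in (12) gives $\mathbb E[R_n(\pi)]\le Cn\Phi_\alpha$. ∎

## Appendix C. The concentration inequality

*Proof of Lemma 1.* Let $N_t$ be the number of rounds $s<t$ with $s\in G$ and $\pi_s=a$. Let $Z_t$ be the sum of $Y_s^a-f^a(X_s)$ over these rounds.

Given the covariates, $G$ is fixed and $\pi_s$ is determined by $Y_1,\dots,Y_{s-1}$. By Assumption 4, $M_t=\exp(zZ_t-z^2N_t/2)$ is a non-negative supermartingale starting at $1$.

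If $N_t\ge m$ and $Z_t\ge zN_t$, then $M_t\ge e^{mz^2/2}$. The maximal inequality $\mathbb P(\sup_tM_t\ge v)\le1/v$ gives the claim. The lower tail follows by changing the sign of the noise. ∎

## Appendix D. Lower bounds

All rewards in this appendix are Bernoulli, so Assumption 4 holds. For laws $\mathbb P,\mathbb P'$ and an event $E$, we use the inequalities of Pinsker and of Bretagnolle and Huber (Tsybakov, 2009, Section 2.4):
$$|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2},\qquad\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$

### D.1 Disjoint bumps

The following lemma combines the bump constructions of Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010) with the averaging over arms of Auer et al. (2002b).

**Lemma 6.** *Let $g_1,\dots,g_q:\mathcal X\to[0,1/4]$ be $\lambda$-Lipschitz, with the sets $\{g_i>0\}$ disjoint. Suppose that $n\int g_i^2d\mu\le A/24$ for every $i$, and that $\mu(0<\sum_ig_i<\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$. Then*
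$$\mathcal R_n^*(\mu)\ge\frac n4\sum_i\int g_i\,d\mu.$$

*Proof.* For $\omega\in[A]^q$, let $f^a=\frac12+\max_i\mathbf 1\{\omega_i=a\}g_i$. These functions are $\lambda$-Lipschitz and $\Delta=\sum_ig_i$, so the problem belongs to $\mathcal P(\mu)$.

Fix a policy, a round $t$, an index $i$ and all coordinates of $\omega$ except $\omega_i$. Let $\mathbb P_a$ be the law of the history before round $t$, including any internal randomness, when $\omega_i=a$. Let $\mathbb P_0$ be this law when $g_i$ is deleted.

For $v\le1/4$, the divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+v)$ is $-\frac12\log(1-4v^2)\le3v^2$. By the chain rule,
$$\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le3\sum_a\mathbb E_0\sum_{s<t}\mathbf 1\{\pi_s=a\}g_i(X_s)^2\le3n\int g_i^2d\mu\le\frac A8.$$
By the Pinsker and Jensen inequalities, for every $x$,
$$\frac1A\sum_a\mathbb P_a(\pi_t(x)=a)\le\frac1A+\frac14\le\frac34.$$

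The covariate $X_t$ is independent of the history. For uniformly random $\omega$, the expected regret incurred in round $t$ on $\{g_i>0\}$ is therefore at least $\frac14\int g_i\,d\mu$. Sum over $i$ and $t$. ∎

### D.2 Optimality of Theorem 1

We use two spaces, both of which satisfy Assumption 1 with $C_d=1/2$.

- The *Cantor space* of dimension $d>0$ is $\{0,1\}^{\mathbb N}$ with the uniform product measure and $\rho(x,x')=2^{-j/d}$, where $j$ is the length of the longest common prefix.
- The *cube* is $[0,1]^m$ with Lebesgue measure and $\rho=\|\cdot\|_\infty^\beta$, where $0<\beta\le1$ and $d=m/\beta$.

**Theorem 4.**

*(i) Consider the Cantor space with $\alpha\le d$, or the cube with $\alpha\beta\le1$ and $C_\alpha\ge2m$. There is $c>0$, independent of $n$, $A$ and $\lambda$, such that for $n\ge\lambda^dA$,*
$$\mathcal R_n^*(\mu)\ge c\,n\left(\frac{\lambda^dA}n\right)^{\frac{1+\alpha}{d+2}}.$$

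*(ii) On any space, if $C_\alpha\ge4^\alpha$ and $n\ge A$, then $\mathcal R_n^*(\mu)\ge cA\log(2+n/A)$ for a universal $c>0$.*

*(iii) On the Cantor space with $A=2$, no policy has expected regret $O(\log n)$ on every problem which has $\Delta\equiv1/4$ and satisfies Assumption 2 for some $\lambda$. This holds even if the implied constant may depend on the problem.*

Parts (ii) and (iii) use the change of measure of Lai and Robbins (1985). Kleinberg et al. (2019) prove a result similar to (iii) for infinite metric spaces of arms.

*Proof of (i).* Let $\eta=(\lambda^dA/n)^{1/(d+2)}\le1$. Divide the Cantor space into the cylinders of length $j$ and put $u=\lambda2^{-j/d}$. For the cube, divide it into cubes of side $1/j$ and put $u=\lambda j^{-\beta}$. In either case take the least integer $j$ with $u\le\eta/5$. Then $u\ge c\eta$, and each cell has mass $(u/\lambda)^d\le u^\alpha$. Select cells $Q_i$ whose total mass lies between $u^\alpha/2$ and $u^\alpha$.

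On the Cantor space let $g_i=u\mathbf 1_{Q_i}$. The margin condition of Lemma 6 holds because $\{0<g_i<\delta\}$ is empty for $\delta\le u$.

On the cube let $g_i(x)=\lambda\operatorname{dist}_\infty(x,\mathbb R^m\setminus Q_i)^\beta$. The margin condition holds because
$$\mu(0<g_i<\delta)\le\min\{1,2m(\delta/u)^{1/\beta}\}\,\mu(Q_i)\le2m(\delta/u)^\alpha\mu(Q_i).$$

In both cases $g_i$ is $\lambda$-Lipschitz, $g_i\le u\le1/4$ and $\int g_i\,d\mu\ge cu\mu(Q_i)$. Also $n\int g_i^2d\mu\le nu^{d+2}\lambda^{-d}\le A/25$. Lemma 6 gives $\mathcal R^*_n(\mu)\ge cnu^{1+\alpha}$. ∎

*Proof of (ii).* In the base problem $\mathbb P_0$, let $f^1\equiv1/2$ and $f^a\equiv1/4$ for $a\ge2$. For $a\ge2$, the problem $\mathbb P_a$ raises $f^a$ to $3/4$. All these problems have $\Delta\equiv1/4$, so they belong to $\mathcal P(\mu)$.

Let $R$ be the largest expected regret of a given policy on these problems. Some arm $a\ge2$ has at most $4R/(A-1)\le8R/A$ expected pulls under $\mathbb P_0$. Each pull contributes $\frac12\log3<1$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_a)$.

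Let $E$ be the event that arm 1 is pulled at most $n/2$ times. Then
$$2R\ge\frac n8\big(\mathbb P_0(E)+\mathbb P_a(E^c)\big)\ge\frac n{16}e^{-8R/A}.$$
Thus $32(R/A)e^{8R/A}\ge n/A\ge1$, which implies the claim. ∎

*Proof of (iii).* Suppose that such a policy exists. Let $\mathbb P_0$ be the base problem above. For a cylinder $Q$, let $\mathbb P_Q$ raise $f^2$ to $3/4$ on $Q$. This problem has Lipschitz reward functions and $\Delta\equiv1/4$.

Let $N_Q$ count the pulls of arm 2 in $Q$, and let $E=\{N_Q>n\mu(Q)/4\}$. Markov's inequality gives $\mathbb P_0(E)=O(\log n/n)$.

Under $\mathbb P_Q$, the event $E^c$ requires either fewer than $n\mu(Q)/2$ covariates in $Q$, or at least $n\mu(Q)/4$ suboptimal pulls. The Chebyshev and Markov inequalities give $\mathbb P_Q(E^c)=O(\log n/n)$.

By the Bretagnolle–Huber inequality,
$$\mathbb E_0[N_Q]\ge\mathrm{KL}(\mathbb P_0,\mathbb P_Q)\ge(1-o(1))\log n.$$
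Summing over the $2^j$ cylinders of length $j$ gives $\liminf_n\mathbb E_0[R_n]/\log n\ge2^j/4$. Since $j$ is arbitrary, this is a contradiction. ∎

### D.3 Proof of the lower bound in Theorem 2

Let $g$ be 1-Lipschitz, with $0\le g\le h$ and $K=K_\alpha(g)<\infty$. For $r\in\mathcal E$, put $H_r=\{r/2<g\le r\}$. Keep either the even or the odd powers of $1/2$, choosing so that the retained values of $r$ satisfy
$$\sum_rr\,\mu(H_r)\ge\frac12\int g\,d\mu.\tag{13}$$
From now on $r$ ranges over these values only.

**Constructing bumps.** Fix $r$ and put $u=r/20$. The balls of radius $u$ around a maximal $u$-separated subset of $H_r$ cover $H_r$. By Assumption 5, greedy colouring splits this countable subset into at most $C_D6^D$ classes, each of which is $6u$-separated. Hence there is a finite $6u$-separated set $Z_r\subseteq H_r$ with
$$\sum_{z\in Z_r}\mu(B(z,u))\ge c\,\mu(H_r).\tag{14}$$

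The balls $B(z,3u)$, for $z\in Z_r$, are disjoint, and $0.35r<g\le1.15r$ on each of them. Retained values of $r$ differ by a factor of at least four, so balls belonging to different values are also disjoint.

Put $v_z=\mu(B(z,3u))$. Since $h(z)>r/2$, we have $v_z\le\mu(B(z,r/2))\le4A/(nr^2)$.

Apply Lemma 5 with $U=B(z,u)$ to obtain a 1-Lipschitz function $g_z$. It vanishes outside $B(z,3u)$, it is at least $u$ on $B(z,u)$, and it is at most $2u\le1/10$. Moreover,
$$n\int g_z^2\,d\mu\le4nu^2v_z\le\frac A{25},\qquad\mu(0<g_z<\delta)\le C\min\{1,\delta/r\}^\sigma v_z.\tag{15}$$

**The case $\alpha=0$.** Take $g=h$. Only finitely many $H_r$ are non-empty, and the margin condition is vacuous. Applying Lemma 6 to all the $g_z$, and using (13) and (14), gives $\mathcal R_n^*(\mu)\ge cn\int h\,d\mu$.

**The case $\alpha>0$.** We discard some bumps in order to meet the margin condition. Let $\kappa\in(0,1)$ be a constant to be chosen, and put $r_0=(8A/(\kappa n))^{1/(2+\alpha)}$. Discard all $r<r_0$. Their contribution to (13) is at most
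$$\sum_{r<r_0}rK(2r)^\alpha\le CKr_0^{1+\alpha}.$$

For $r\ge r_0$, each $z\in Z_r$ has $v_z\le\kappa r^\alpha/2$, while
$$\sum_{z\in Z_r}v_z\le\mu(0<g<2r)\le2Kr^\alpha.$$
Filling batches one at a time, we can therefore split $Z_r$ into at most $4K/\kappa+1$ batches, each with $\sum v_z\le\kappa r^\alpha$. By (14), one batch has $\sum\mu(B(z,u))\ge c\kappa\mu(H_r)/K$. Keep only that batch.

By (15) and (10), the remaining bumps satisfy
$$\mu\Big(0<\sum_zg_z<\delta\Big)\le C\kappa\sum_rr^\alpha\min\{1,\delta/r\}^\sigma\le C\kappa\,\delta^\alpha,$$
where $C$ depends only on $\alpha$. Choose $\kappa$ so that $C\kappa\le1$. Lemma 6 and (13) now give
$$\mathcal R_n^*(\mu)\ge\frac{cn}K\sum_{r\ge r_0}r\,\mu(H_r)\ge c\,n\,\frac{\int g\,d\mu}{K_\alpha(g)}-C\,n\Big(\frac An\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
Taking the supremum over $g$ completes the proof. ∎
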